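\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Portfolio Trading With Large Permanent Impact]{A Mean Field Game of Portfolio Trading With Large Permanent Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

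\begin{abstract}
Lehalle and Mouzouni showed that their Mean Field Game of portfolio trading has a unique equilibrium when execution costs are quadratic and the permanent impact is small. This paper allows any symmetric nonnegative impact matrix $\A$, any number $d$ of assets and any horizon. We assume bounded heterogeneous preferences, terminal penalties bounded away from zero, and a moment condition on initial inventories. For superlinear power-law costs, with or without a spread, an equilibrium exists if no exponent equals two. For quadratic costs, it exists and is unique for all but finitely many values of a common factor multiplying the costs. We then study the exceptions, for quadratic costs and identical risk-averse investors with terminal penalty $\bA$. When $\A$ and $\bA$ are diagonal, the game is well posed for all impacts, covariances and horizons if and only if $d\le2$ or $\bA$ is proportional to the matrix of execution costs. When cross impact is allowed, the condition $(1-1/d)\A\le4\bA$ is sufficient and its constant is optimal.
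\end{abstract}

\maketitle

\section{Introduction}

The theory of optimal liquidation started from the problem of one trader who weighs the cost of trading quickly against the risk of trading slowly \cite{BL,AC}. Cardaliaguet and Lehalle \cite{CL} placed this trader in a crowd whose aggregate flow moves the price, which leads to a Mean Field Game (MFG) of controls. Lehalle and Mouzouni \cite{LM} extended the game to portfolios of $d$ correlated assets. Their main theorem \cite[Theorem 2.3]{LM} gives existence and uniqueness of the equilibrium under two restrictions: execution costs are quadratic, and the permanent impact matrix $\A$ is smaller than an unspecified constant. The first restriction excludes most of the costs $\eta|v|^{1+\phi}+\omega|v|$ used in practice; the estimate of \cite{ATHL} is $\phi\approx3/5$. The second excludes strongly crowded markets.

More is known for a single asset. With quadratic costs and identical investors the game is solved explicitly for every impact \cite[Proposition 3.1]{CL}. Casgrain and Jaimungal \cite{CJ1,CJ2} treat finitely many sub-populations through a nonsymmetric Riccati equation. Random coefficients are handled under a weak interaction condition in \cite{FGHP}, and market drop-out in \cite{FHH}. The general existence theorems of \cite{CaLa} and \cite[Section 5]{CL} require, respectively, bounded controls and a bounded terminal cost. Kobeissi \cite{Ko1,Ko2} and, recently, Jackson and M\'esz\'aros \cite{JM} study games of controls with diffusion, under structural, smallness or monotonicity conditions. In the present model the monotonicity method needs an upper bound on $\A$ (cf.\ Proposition \ref{p:mono}). We know of no earlier general result for several correlated assets beyond such a bound.

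In this paper $\A$ is an arbitrary symmetric nonnegative matrix, so cross impact is allowed. Preferences are heterogeneous and bounded, as in \cite{LM}. Suppose in addition that the terminal penalties are bounded away from zero, which is automatic for finitely many types of investors. Our first result is that an equilibrium exists if each cost function grows either more slowly or more quickly than a square, under a polynomial growth condition on the Hamiltonian and a matching moment condition on inventories (Theorem \ref{t:general}). This covers every power law with $\phi\neq1$. Our second result is that, for quadratic costs, existence and uniqueness hold for all but finitely many values of a common factor multiplying the costs (Theorem \ref{t:quad}). Neither result restricts the impact, the horizon or the number of assets. Both come from one a priori estimate. The energy of an equilibrium is controlled by its terminal inventories, and these are small in a liquid market, because a late price move would be traded away.

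We then study the exceptional quadratic markets, which we call \emph{resonant}. (The word is used in \cite{LR} for self-sustained positions in a different model.) Resonance cannot occur if all investors have the same terminal penalty, proportional to the matrix of execution costs. It also cannot occur if there are $k$ types and $(1-\frac1{kd})\A\le4\bar\bA$, where $\bar\bA$ is the harmonic mean of the penalties (Theorem \ref{t:nores}). For identical risk-averse investors both criteria are sharp (Theorem \ref{t:res}). With $d\ge3$, every other diagonal penalty is resonant for some diagonal impact, covariance and horizon. With cross impact, the constant $1-1/d$ cannot be lowered. Thus the smallness assumption of \cite{LM} cannot simply be deleted. The same examples contradict the unconditional uniqueness statement \cite[Proposition 2.1]{LM}, although the main theorem of that paper remains true (cf.\ Remark \ref{r:sign}).

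Section \ref{s:exist} recalls the model and proves the a priori estimate and the two existence theorems. Section \ref{s:res} gives the criteria that exclude resonance, constructs resonant markets, and comments on the results.

\section{Equilibria For An Arbitrary Permanent Impact}\label{s:exist}

\subsection{The Model And Its Characteristics}
We use the model of \cite[Section 2.1]{LM}. Investors have types $a$ in a closed set $\mathcal D\subset\R$. Each controls an inventory $q_t\in\R^d$ through her speed $v_t=\dot q_t$. The initial distribution of $(q,a)$ is a probability measure $m_0$. Prices have covariance matrix $\Sigma$ and drift $\A\mu_t$, where $\mu_t$ is the average speed of the crowd. Given volumes $V_i>0$ and liquidity functions $L_i:\R\to\R$ with Legendre transforms $H_i$, set
\[
\ell_i(v)=V_iL_i(v/V_i),\qquad L(v)=\sum_{i=1}^d\ell_i(v^i),\qquad H(p)=\sum_{i=1}^dV_iH_i(p^i).
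\]
Then $H$ is the Legendre transform of $L$. Net of her cash and of the market value of her inventory, the value function of an investor is
\begin{equation}\label{e:value}
u^a(t,q)=\sup_{v\in L^1}\left\{\int_t^T\Big(\A\mu_s\cdot q_s-L(v_s)-\frac{\gamma^a}2q_s\cdot\Sigma q_s\Big)\dd s-q_T\cdot\bA^aq_T\right\},
\end{equation}
where $q_t=q$. The MFG system is
\begin{equation}\label{e:MFG}
\left\{
\begin{aligned}
&\partial_tu^a+\A\mu\cdot q+H(\nabla u^a)=\frac{\gamma^a}2q\cdot\Sigma q,\qquad u^a(T,q)=-q\cdot\bA^aq,\\
&\partial_tm+\operatorname{div}_q\big(m\nabla H(\nabla u^a)\big)=0,\qquad m(0)=m_0,\\
&\mu_t=\int\nabla H(\nabla u^a(t,q))\,m(t,\dd q,\dd a).
\end{aligned}
\right.
\end{equation}
The following assumptions hold throughout.
\begin{enumerate}[label=(H\arabic*)]
\item The matrices $\Sigma>0$, $\A\ge0$ and $\bA^a>0$ are symmetric, and $\gamma^a\ge0$. The map $a\mapsto(\gamma^a,\bA^a)$ is Borel and bounded.
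\item Each $L_i$ is nonnegative, strictly convex and superlinear, and $L_i(0)=0$.
\item For some $\kappa\ge2$, $|\nabla H(p)|\le C(1+|p|^\kappa)$ and $\int|q|^\kappa\dd m_0<\infty$.
\end{enumerate}
By (H2), $H$ is nonnegative and $\cC^1$, with $\nabla H(0)=0$. For quadratic costs, (H3) asks only for a second moment. The setting of \cite{LM}, in which $\A$ and all $\bA^a$ are diagonal, will be called the \emph{diagonal model}. When stated, we also assume that
\begin{equation}\tag{P}\label{P}
\bA^a\ge\underline A\,I\quad\text{for some }\underline A>0\text{ and all }a.
\end{equation}

A triple $(u,m,\mu)$ is a \emph{solution} of \eqref{e:MFG} if:
\begin{itemize}
\item $\A\mu$ is continuous and $u^a$ is given by \eqref{e:value}; we check below that $u^a$ is then $\cC^1$ and solves the first equation classically;
\item $m$ is a narrowly continuous curve of probability measures that solves the second equation in distributions, and $|\nabla H(\nabla u^a)|/(1+|q|)$ is integrable against $\dd m(t)\dd t$;
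\item the third equation holds for every $t$.
\end{itemize}

We write $\E$ for integration of $(q_0,a)$ against $m_0$, and $\|\cdot\|$ for the norm of $L^2(m_0)$. We set $|z|_\A^2=z\cdot\A z$ and often omit the index $a$. The unknown will be the price move $g_t=\int_t^T\A\mu_s\dd s$ that remains at time $t$. For $g\in\cC:=\cC([0,T];\R^d)$, consider the characteristic system
\begin{equation}\label{e:char}
q_t=q_0+\int_0^t\nabla H(p_s)\dd s,\qquad p_t=g_t-2\bA q_T-\gamma\Sigma\int_t^Tq_s\dd s,
\end{equation}
and the energies
\[
e=\int_0^T\big(p\cdot\dot q+\gamma q\cdot\Sigma q\big)\dd t+2q_T\cdot\bA q_T,\qquad\En=\E[e].
\]
All terms are nonnegative, since $p\cdot\dot q=H(p)+L(\dot q)$.

\begin{lemma}\label{l:best}
System \eqref{e:char} has a unique solution $(q,p)\in\cC^{\,}\times\cC$, which depends continuously on $(g,q_0,\gamma,\bA)$. It satisfies
\begin{equation}\label{e:identity}
e=\int_0^Tg\cdot\dot q\dd t+(g_0-p_0)\cdot q_0,\qquad|g-p|_\infty\le C\sqrt e.
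\end{equation}
If $|g|_\infty\le r$, then $\sqrt e+|p|_\infty\le C_r(1+|q_0|)$.
\end{lemma}

\begin{proof}
The functional
\[
v\longmapsto\int_0^T\Big(g\cdot v-L(v)-\frac\gamma2q\cdot\Sigma q\Big)\dd t-q_T\cdot\bA q_T
\]
is strictly concave and weakly upper semicontinuous on $L^1$. Its superlevel sets are weakly compact because $L$ is superlinear. It therefore has a unique maximizer. The maximizer is characterized by $p_t\in\partial L(v_t)$ a.e., with $p$ as in \eqref{e:char}, that is, by $v=\nabla H(p)$.

Multiplying the second equation of \eqref{e:char} by $\dot q$ and integrating by parts gives the identity in \eqref{e:identity}. The inequality holds because $\gamma$ and $\bA$ are bounded. Since $2g\cdot\dot q\le L(\dot q)+H(2g)$, we obtain
\[
e\le\int_0^TH(2g)\dd t+2C\sqrt e\,|q_0|,
\]
and the last assertion follows. For bounded data, $q$ and $p-g$ are thus bounded and equi-Lipschitz. Continuity follows from the Arzel\`a--Ascoli theorem and uniqueness.
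\end{proof}

By (H3), $|\dot q|_\infty\le C_r(1+|q_0|^\kappa)$ is integrable. We can therefore define
\[
E_t=\E[q_t],\qquad\Phi(g)_t=\A(E_T-E_t).
\]
The map $\Phi:\cC\to\cC$ is continuous by dominated convergence. It sends bounded sets to bounded equi-Lipschitz sets, so it is compact.

\begin{lemma}\label{l:equiv}
The relation $g_t=\int_t^T\A\mu_s\dd s$ is a bijection between the solutions of \eqref{e:MFG} and the fixed points of $\Phi$.
\end{lemma}

\begin{proof}
Let $\A\mu$ be continuous. Integration by parts shows that the optimal path for \eqref{e:value} is the solution of \eqref{e:char}, started at time $t$. Optimal speeds are continuous and locally bounded in $(t,q)$, so $u^a$ is continuous. The function $u^a(t,\cdot)$ is concave, because the reward is jointly concave in $(q,v)$. It is also semiconvex, as a supremum of quadratic polynomials with a common Hessian. Hence it is differentiable, and concavity makes $\nabla u^a$ jointly continuous. By dynamic programming, the right derivative of $u^a$ in time is
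\[
\frac\gamma2q\cdot\Sigma q-\A\mu_t\cdot q-H(\nabla u^a).
\]
This function is continuous, so $u^a$ is a $\cC^1$ solution of the first equation.

The reward of any path starting from $q_0$ at time $0$ is now
\begin{equation}\label{e:verif}
u^a(0,q_0)-\int_0^T\big(H(\nabla u^a)+L(\dot q)-\nabla u^a\cdot\dot q\big)\dd t.
\end{equation}
Hence the optimal path is the only integral curve of $\nabla H(\nabla u^a)$ on $[0,T]$ that starts from $q_0$.

We use the superposition principle \cite[Theorem 3.4]{AmC}: if a narrowly continuous curve of probability measures solves the continuity equation for a Borel field $b$, and $\iint|b|/(1+|x|)\dd m\dd t<\infty$, then it is the curve of marginals of a probability measure on integral curves of $b$. In the variables $x=(q,a)$, it shows that for any solution of \eqref{e:MFG}, $m(t)$ is the law of $(q_t,a)$. Thus $\mu=\dot E$, $g=\Phi(g)$, and $g$ determines the solution. Conversely, if $g=\Phi(g)$, the same formulas for $m$ and $\mu$ define a solution.
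\end{proof}

\begin{remark}
For quadratic costs and $m_0$ with a density, our solutions are those of \cite{LM}. Indeed, a classical solution $u^a$ whose gradient grows at most linearly has global integral curves, so it equals \eqref{e:value} by the computation \eqref{e:verif}. Conversely, \eqref{e:value} is then a quadratic polynomial in $q$ with bounded coefficients. Its flow is affine and invertible, so $m\in\cC([0,T];L^1)$.
\end{remark}

At a fixed point, $\E\int_0^Tg\cdot\dot q\dd t=\frac12|E_T-E_0|_\A^2$. Hence \eqref{e:identity} gives
\begin{equation}\label{e:energy}
\En\le\tfrac12|E_T-E_0|_\A^2+C\sqrt\En\,\|q_0\|.
\end{equation}

\begin{lemma}\label{l:schaefer}
If $\En$ is bounded over all solutions with impact matrix $\theta\A$, $\theta\in[0,1]$, then \eqref{e:MFG} has a solution.
\end{lemma}

\begin{proof}
Since $|v|\le C+L(v)$, every solution of $g=\theta\Phi(g)$ satisfies $|g|_\infty\le|\A|(CT+\En)$. Schaefer's fixed point theorem applies to the compact map $\Phi$.
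\end{proof}

For comparison, we record what the standard monotonicity argument gives; see \cite{SZ,FGHP,JM} for arguments of this type.

\begin{proposition}\label{p:mono}
Suppose that $L(v)-\frac12v\cdot\Lambda v$ is convex, where either $\Lambda$ is symmetric positive definite, or $\Lambda=0$ and \eqref{P} holds. If
\begin{equation}\label{e:mono}
\A<4\Big(\E\big[(\bA^a+\tfrac1{2T}\Lambda)^{-1}\big]\Big)^{-1},
\end{equation}
then \eqref{e:MFG} has a unique solution.
\end{proposition}

\begin{proof}
For $G>0$ we have $z\cdot Gz\ge2y\cdot z-y\cdot G^{-1}y$. Averaging and optimizing over constant vectors $y$ gives
\begin{equation}\label{e:harm}
\E[z\cdot Gz]\ge\E z\cdot(\E[G^{-1}])^{-1}\E z.
\end{equation}
Take $z=q_T-q_0$ and $G=2\bA+\Lambda/T$, and note that $p\cdot\dot q\ge\dot q\cdot\Lambda\dot q$. By \eqref{e:mono}, there is $\rho<1$ such that
\[
\tfrac12|E_T-E_0|^2_\A\le\rho\,\E[z\cdot Gz]\le\rho\big(\sqrt\En+C\|q_0\|\big)^2.
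\]
With \eqref{e:energy}, this bounds $\En$, also for $\theta\A$. Existence follows.

The difference $(\bar q,\bar p)$ of two solutions satisfies the second equation of \eqref{e:char}, with $\bar q_0=0$ and $\bar p\cdot\dot{\bar q}\ge\dot{\bar q}\cdot\Lambda\dot{\bar q}$. The same computation gives $\bar\En\le\rho\bar\En$ for its energy. Hence $\bar p\cdot\dot{\bar q}=0$, and $\dot{\bar q}=0$ by strict convexity.
\end{proof}

For $L_i(p)=\eta_ip^2$ and $\A=\diag(\alpha_i)$, condition \eqref{e:mono} holds when $\alpha_i<4\eta_i/(V_iT)$ for all $i$. This recovers \cite[Theorem 2.3]{LM}.

\subsection{Non-Quadratic Liquidity Functions}
We now drop every condition on the size of $\A$. The following estimate is the main step.

\begin{proposition}\label{p:apriori}
Assume \eqref{P}. There are $\eps,C_*>0$, depending only on $d$, $T$, $\Sigma$, $\underline A$ and upper bounds for $|\A|$, $\gamma^a$, $|\bA^a|$, with the following property. Suppose that $K\ge0$ and that the assets are partitioned into sets $\mathcal I$ and $\mathcal J$ such that, for all $v\in\R$,
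\begin{equation}\label{e:split}
\ell_i(v)\le\eps v^2+K\quad(i\in\mathcal I),\qquad\ell_j(v)\ge\eps^{-1}v^2-K\quad(j\in\mathcal J).
\end{equation}
Then every solution of \eqref{e:MFG} satisfies $\En\le C_*(\|q_0\|^2+K)$.
\end{proposition}

\begin{proof}
Constants $C$ have the dependence listed in the statement, and $\eps\le1$ is chosen at the end. We have $\En<\infty$ by Lemma \ref{l:best}, and $\|q_T\|^2\le C\En$ by \eqref{P}. Superscripts $\mathcal I,\mathcal J$ select coordinates.

\emph{Step 1: reduction to terminal values.} Since $p_T=-2\bA q_T$,
\[
2\underline A|q_T|^2\le-p_T\cdot q_T\le|p_T^{\mathcal I}|\,|q_T|+2|\bA|\,|q_T|\,|q_T^{\mathcal J}|.
\]
Also $\En\le C(\|q_T\|^2+\|q_0\|^2)$ by \eqref{e:energy}, while \eqref{e:split} gives
\[
\|q_T^{\mathcal J}\|^2\le2\|q_0\|^2+2T\eps(\En+dTK).
\]
Together these yield
\begin{equation}\label{e:step1}
\En\le C\big(\|p_T^{\mathcal I}\|^2+\eps\En+\|q_0\|^2+K\big).
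\end{equation}

\emph{Step 2: late price moves.} For $\tau\le t\le T$, system \eqref{e:char} gives
\[
\A(E_t-E_\tau)=g_\tau-g_t=p_\tau-p_t+\gamma\Sigma\int_\tau^tq_s\dd s.
\]
We multiply by $\dot q_t$ and integrate over $[\tau,T]$. Since $H$ is convex and nonnegative,
\[
(p_\tau-p_t)\cdot\nabla H(p_t)\le H(p_\tau)-H(p_t)\le H(p_\tau).
\]
For the last term, Fubini's theorem gives
\[
\int_\tau^T\Big(\Sigma\int_\tau^tq_s\dd s\Big)\cdot\dot q_t\dd t=\int_\tau^T\Sigma q_s\cdot(q_T-q_s)\dd s\le\frac{T-\tau}4\,q_T\cdot\Sigma q_T.
\]
Averaging over the crowd, we find
\[
\tfrac12|E_T-E_\tau|_\A^2\le(T-\tau)\big(\E H(p_\tau)+C\En\big).
\]
Now $|g_\tau|^2\le|\A|\,|E_T-E_\tau|_\A^2$ and $p_T-p_\tau=-g_\tau+\gamma\Sigma\int_\tau^Tq_s\dd s$. Therefore
\begin{equation}\label{e:step2}
\|p_T-p_\tau\|^2\le C(T-\tau)\big(\E H(p_\tau)+\En\big).
\end{equation}

\emph{Step 3: choice of $\tau$.} Let $\delta\in(0,1/3)$. We have $\int_0^T\E H(p_\tau)\dd\tau\le\En$, and $\int_{\delta^2T}^{\delta T}s^{-1}\dd s=\log(1/\delta)$. So there is $\tau$ such that
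\[
\delta^2T\le T-\tau\le\delta T,\qquad(T-\tau)\,\E H(p_\tau)\le\frac\En{\log(1/\delta)}.
\]
For this $\tau$, \eqref{e:step2} gives $\|p_T-p_\tau\|^2\le C\En/\log(1/\delta)$. For $i\in\mathcal I$, taking Legendre transforms in \eqref{e:split} gives $V_iH_i(p)\ge p^2/(4\eps)-K$. Hence
\[
\|p_\tau^{\mathcal I}\|^2\le4\eps\big(\E H(p_\tau)+dK\big)\le4\eps\Big(\frac\En{\delta^2T}+dK\Big).
\]
Inserting both bounds in \eqref{e:step1}, we obtain
\[
\En\le C\Big(\frac1{\log(1/\delta)}+\frac\eps{\delta^2}\Big)\En+C\big(\|q_0\|^2+K\big).
\]
Choose first $\delta$ and then $\eps$ so that the coefficient of $\En$ on the right is at most $1/2$.
\end{proof}

\begin{theorem}\label{t:general}
Assume {\rm(H1)--(H3)} and \eqref{P}. Suppose that, for each $i$, the ratio $L_i(p)/p^2$ tends either to $0$ or to $+\infty$ as $|p|\to\infty$. Then \eqref{e:MFG} has a solution for every $\A\ge0$ and every $T>0$. This applies to
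\[
L_i(p)=\eta_i|p|^{1+\phi_i}+\omega_i|p|,\qquad\eta_i,\phi_i>0,\quad\omega_i\ge0,\quad\phi_i\ne1,
\]
when $q_0$ has a finite moment of order $\max(2,1/\phi_1,\dots,1/\phi_d)$.
\end{theorem}

\begin{proof}
Take $\eps$ from Proposition \ref{p:apriori}. It serves for all matrices $\theta\A$, $\theta\in[0,1]$. The growth assumption gives \eqref{e:split} for some finite $K$, so Lemma \ref{l:schaefer} applies. For power laws, $|\dot H_i(p)|\le C|p|^{1/\phi_i}$, which gives (H3).
\end{proof}

\subsection{The Quadratic Case}
For the remaining exponent we introduce a common cost level $\lambda>0$:
\begin{equation}\label{e:quad}
L_i(p)=\lambda\eta_ip^2+\omega_i|p|,\qquad\Lambda:=\diag(2\eta_i/V_i),
\end{equation}
with $\eta_i>0$ and $\omega_i\ge0$.

\begin{theorem}\label{t:quad}
Assume {\rm(H1)}, \eqref{e:quad} and $\|q_0\|<\infty$. For every $\A\ge0$ and $T>0$ there is a set $\mathcal R\subset(0,\infty)$, independent of the spreads and of the initial inventories, such that:
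\begin{enumerate}[label=(\roman*)]
\item $\mathcal R$ is bounded and has no accumulation point in $(0,\infty)$; under \eqref{P} it is finite;
\item if $\lambda\notin\mathcal R$, then \eqref{e:MFG} has a solution, which is unique when $\omega=0$;
\item if $\lambda\in\mathcal R$ and $\omega=0$, then \eqref{e:MFG} has either no solution or infinitely many.
\end{enumerate}
\end{theorem}

\begin{proof}
On $L^2(0,T;\mathbb C^d)$, define the bounded nonnegative self-adjoint operators
\[
(Q_av)_t=2\bA^a\int_0^Tv_s\dd s+\gamma^a\Sigma\int_t^T\int_0^sv_r\dd r\dd s.
\]
The relation $p\in\partial L(v)$ gives $p=\lambda\Lambda v+\zeta$ with $|\zeta^i|\le\omega_i$. By \eqref{e:char},
\begin{equation}\label{e:lin}
(\lambda\Lambda+Q_a)v=g-\big(2\bA^a+(T-t)\gamma^a\Sigma\big)q_0-\zeta.
\end{equation}
For $\operatorname{Re}\lambda>0$, the operator on the left has an inverse of norm at most $|\Lambda^{-1}|/\operatorname{Re}\lambda$. Thus
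\[
(\K_\lambda g)_t=\A\int_t^T\E\big[(\lambda\Lambda+Q_a)^{-1}g\big]_s\dd s
\]
defines a holomorphic family of compact operators from $L^2$ into continuous functions. Let $\mathcal R$ be the set of $\lambda>0$ for which $I-\K_\lambda$ has a nonzero kernel. It makes no difference whether this kernel is taken in $L^2$ or in the real space $\cC$.

By \eqref{e:lin}, $\Phi=\K_\lambda+\Psi$, where $\Psi$ is continuous and its range is bounded in $H^1(0,T)$, hence relatively compact in $\cC$. If $\lambda\notin\mathcal R$, Schauder's theorem gives a fixed point of $(I-\K_\lambda)^{-1}\Psi$. If $\omega=0$, then $\Psi$ is constant and the Fredholm alternative applies. This proves (ii) and (iii).

The norm of $\K_\lambda$ is $O(1/\lambda)$, so $\mathcal R$ is bounded. The analytic Fredholm theorem \cite[Theorem VI.14]{RS} states that, for a holomorphic family of compact operators on a connected open set, $I-\K_\lambda$ is either nowhere invertible or invertible outside a set with no accumulation point in that open set. Here the second case holds.

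Finally assume \eqref{P}, and let $\lambda\max_i(\eta_i/V_i)\le\eps$. An element $g$ of the kernel is a fixed point for the crowd with the same types, with $q_0=0$ and $\omega=0$. Proposition \ref{p:apriori} with $K=0$ gives $\En=0$. Hence $\dot q=0$ and $g=0$. So $\mathcal R$ is bounded away from $0$, and it is finite.
\end{proof}

\section{The Structure Of Resonances}\label{s:res}

In this section $L_i(p)=\eta_ip^2$. A market is \emph{resonant} if $1\in\mathcal R$. By Theorem \ref{t:quad}, system \eqref{e:MFG} has a unique solution exactly when the market is not resonant.

Let $\nu$ be the law of $(\gamma^a,\bA^a)$ and let $\Hh=L^2(\nu;\R^d)$, with scalar product denoted by a dot. If $\nu$ is supported on $k$ points, we say that there are $k$ types; then $\dim\Hh=kd$. Define bounded nonnegative self-adjoint operators on $\Hh$ by
\begin{gather*}
Bx=\Lambda^{-1/2}\A\Lambda^{-1/2}\E[x],\qquad Rx=\gamma^a\Lambda^{-1/2}\Sigma\Lambda^{-1/2}x,\\
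Dx=2\Lambda^{-1/2}\bA^a\Lambda^{-1/2}x.
\end{gather*}
Set $x=\Lambda^{1/2}q$ and differentiate \eqref{e:char}, with $q_0=0$ and $g=\Phi(g)$. We find that the market is resonant if and only if the equation
\begin{equation}\label{e:ode}
\ddot x+B\dot x=Rx
\end{equation}
has a nonzero solution with
\begin{equation}\label{e:bc}
x(0)=0,\qquad\dot x(T)+Dx(T)=0.
\end{equation}

\subsection{Markets Without Resonance}
We use a symmetric first order form of \eqref{e:ode}, as in the classical theory of damped oscillations \cite{Du,KL}. The vector $w=(\dot x,R^{1/2}x)$ solves
\[
\dot w=Mw,\qquad M=\begin{pmatrix}-B&R^{1/2}\\R^{1/2}&0\end{pmatrix}=M^*.
\]
The function $N(t)=|w(t)|^2$ is convex, because $\ddot N=4|Mw|^2$. Suppose that $x(0)=0$ and $x\not\equiv0$. Then $w(0)=(\dot x(0),0)\ne0$, so $N>0$, and
\begin{equation}\label{e:reflect}
\dot x(0)\cdot\dot x(t)=w(0)\cdot e^{tM}w(0)=N(t/2).
\end{equation}
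Multiplying \eqref{e:ode} by $2x$ and integrating also gives
\begin{equation}\label{e:dir}
2x(T)\cdot\dot x(T)+x(T)\cdot Bx(T)=2\int_0^TN(t)\dd t>0.
\end{equation}

Suppose now that $n=\dim\Hh$ is finite. By \eqref{e:dir}, equation \eqref{e:ode} has exactly one solution with prescribed values at $0$ and $T$. Let $X=X(T)$ be the linear map $x(T)\mapsto\dot x(T)$ on solutions with $x(0)=0$. Then
\begin{equation}\label{e:det}
\text{the market is resonant}\iff\det(X+D)=0.
\end{equation}
Identity \eqref{e:dir} says that $S:=X+X^*+B$ is positive definite. The next proposition improves this bound.

\begin{proposition}\label{p:trace}
If $n<\infty$, then $\xi\cdot SX\xi>0$ for all $\xi\ne0$. Consequently
\begin{equation}\label{e:key}
X+X^*+\Big(1-\frac1n\Big)B>0.
\end{equation}
\end{proposition}

\begin{proof}
Let $x$ and $y$ solve \eqref{e:ode}, with
\[
x(0)=0,\quad x(T)=\xi,\qquad y(0)=\dot x(0),\quad y(T)=0.
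\]

\emph{Step 1: an identity.} The solution $\dot x-y$ vanishes at $0$ and equals $X\xi$ at $T$. Hence $X^2\xi=\ddot x(T)-\dot y(T)$, and \eqref{e:ode} gives
\[
\xi\cdot SX\xi=N(T)-\xi\cdot\dot y(T).
\]
By \eqref{e:ode}, the function
\[
t\longmapsto x(T-t)\cdot\big(\dot y(t)+By(t)\big)+\dot x(T-t)\cdot y(t)
\]
has derivative zero. It vanishes at $t=T$. Its value at $t=0$ and \eqref{e:reflect} give $\xi\cdot(\dot y(0)+By(0))=-N(T/2)$. Moreover $\dot y(T)=\dot y(0)+By(0)+R\int_0^Ty\dd t$. Therefore
\begin{equation}\label{e:SX}
\xi\cdot SX\xi=\Theta-\xi\cdot R\int_0^Ty\dd t,\qquad\Theta:=N(T)+N(T/2).
\end{equation}

\emph{Step 2: the integral term.} Let $\chi(t)=\min\{1,2(T-t)/T\}$ and $r=y-\chi\dot x$. Then $r$ vanishes at both endpoints. Since $x$ and $\dot x$ solve \eqref{e:ode}, we have, in distributions,
\[
\ddot r+B\dot r-Rr=-\frac{\rm d}{{\rm d}t}(\dot\chi\dot x)-\dot\chi Rx.
\]
Test this equation with $r$. The term containing $B$ integrates to zero, so
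\[
J:=\int_0^T\big(|\dot r|^2+r\cdot Rr\big)\dd t=\int_0^T\dot\chi\,\big(x\cdot Rr-\dot x\cdot\dot r\big)\dd t.
\]
Expanding the squares, we deduce that
\[
\int_0^T\Big(|\dot r+\dot\chi\dot x|^2+|R^{1/2}(r-\dot\chi x)|^2\Big)\dd t=\int_0^T\dot\chi^2N\dd t-J\le\int_0^T\dot\chi^2N\dd t.
\]
As $\chi x$ vanishes at both endpoints, $\int_0^Ty\dd t=\int_0^T(r-\dot\chi x)\dd t$. The Cauchy--Schwarz inequality and the convexity of $N$ now give
\[
\Big|R^{1/2}\int_0^Ty\dd t\Big|^2\le T\int_0^T\dot\chi^2N\dd t=\frac4T\int_{T/2}^TN\dd t\le\Theta.
\]
Since $|R^{1/2}\xi|^2\le N(T)<\Theta$, the right side of \eqref{e:SX} is positive.

\emph{Step 3: traces.} Taking $\xi=S^{-1}f$, with $f$ ranging over an orthonormal basis, shows that $\Tr(XS^{-1})>0$. By the definition of $S$,
\[
\Tr(S^{-1/2}BS^{-1/2})=n-2\Tr(XS^{-1})<n.
\]
The matrix $S^{-1/2}BS^{-1/2}$ is nonnegative, so its eigenvalues are less than $n$. Thus $B<nS$, which is \eqref{e:key}.
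\end{proof}

\begin{theorem}\label{t:nores}
Assume {\rm(H1)}, $L_i(p)=\eta_ip^2$ and $\|q_0\|<\infty$. System \eqref{e:MFG} has a unique solution, for every $T$ and $\Sigma$, in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\bA^a=\theta\Lambda$ for all $a$ and some $\theta>0$, with $\A$ and the risk aversions arbitrary;
\item there are $k<\infty$ types, and
\[
\Big(1-\frac1{kd}\Big)\A\le4\bar\bA,\qquad\bar\bA:=\big(\E[(\bA^a)^{-1}]\big)^{-1};
\]
\item the model is diagonal, there is one type and $d\le2$, with $\A$ of any size.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $x\not\equiv0$ solves \eqref{e:ode}--\eqref{e:bc}.

(i) Here $D=2\theta I$. By \eqref{e:reflect}, we reach the contradiction
\[
0=\dot x(0)\cdot\big(\dot x(T)+2\theta x(T)\big)=N(T/2)+2\theta\int_0^TN(t/2)\dd t>0.
\]

(ii) By \eqref{e:harm}, the assumption implies $2D\ge(1-1/n)B$ with $n=kd$. By \eqref{e:key}, the symmetric part of $X+D$ is positive definite. This contradicts \eqref{e:det}.

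(iii) If $d=1$ or $\gamma=0$, the assets decouple and (i) applies to each. Otherwise $R$ is a positive definite $2\times2$ matrix. Choose $(i,t)$ maximizing $\sqrt{R_{ii}}\,|x_i(t)|$. Replacing $x$ by $-x$ if needed, assume $x_i(t)>0$. Then $t\ne0$. Also $t\ne T$, since otherwise $\dot x_i(T)=-D_{ii}x_i(T)<0$. Thus $\dot x_i(t)=0$ and $(Rx(t))_i=\ddot x_i(t)\le0$. But the choice of $(i,t)$ gives
\[
(Rx(t))_i\ge R_{ii}x_i(t)\Big(1-\frac{|R_{12}|}{\sqrt{R_{11}R_{22}}}\Big)>0.\qedhere
\]
\end{proof}

\subsection{Resonant Markets}
From now on there is one type, and $\gamma>0$ and $\Lambda$ are fixed. Any symmetric $d\times d$ matrices $B\ge0$, $R>0$, $D>0$ then define a market. The matrices $B$ and $D$ are diagonal exactly when $\A$ and $\bA$ are. The condition $c\A\le4\bA$ reads $\frac c2B\le D$.

We construct examples from an explicit pair of solutions of the matrix equation $X^2+BX=R$; such pairs are a classical tool \cite{KL}. For symmetric $B\ge0$ and $Z>0$, let $W$ be the unique solution of
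\[
WZ+ZW=2B.
\]
It is symmetric. We call $(B,Z)$ \emph{admissible} if $-I<W<I$, and then set
\[
R=\tfrac14Z(I-W^2)Z>0,\qquad X_\pm=\tfrac12(\pm I-W)Z.
\]
We denote by $B_U$ the compression of $B$ to a subspace $U$.

\begin{lemma}\label{l:model}
\begin{enumerate}[label=(\roman*)]
\item For an admissible pair, $X(T)$ is continuous on $(0,\infty)$, $TX(T)\to I$ as $T\to0$, and $X(T)\to X_+$ as $T\to\infty$.
\item Let $B\ge0$, let $U$ be a hyperplane, and let $(B_U,Z)$ be admissible on $U$, with matrix $W$. For large $s$, the pair $(B,Z\oplus s)$ is admissible, and its matrix $\widehat W$ tends to $W\oplus0$ as $s\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $X_\pm+B=\frac12Z(\pm I+W)$, so $X_\pm^2+BX_\pm=R$. Thus $Y(t)=e^{tX_+}-e^{tX_-}$ solves \eqref{e:ode}, with $Y(0)=0$ and $\dot Y(0)=Z$. It follows that $X(T)=\dot Y(T)Y(T)^{-1}$, which gives the first two claims. The matrices $X_+$ and $-X_-$ are similar to positive definite matrices. Hence $F:=e^{TX_-}e^{-TX_+}\to0$ as $T\to\infty$, and
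\[
X(T)=(X_+-X_-F)(I-F)^{-1}\longrightarrow X_+.
\]

(ii) In the decomposition $U\oplus U^\perp$, the diagonal blocks of $\widehat W$ are $W$ and $B_{U^\perp}/s$. Its upper right block is $2(Z+sI)^{-1}$ times that of $B$.
\end{proof}

\begin{theorem}\label{t:res}
Consider quadratic costs and one type, with $\gamma>0$ and $\Lambda$ given.
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge3$, and let $\bA>0$ be diagonal and not a multiple of $\Lambda$. There are a diagonal $\A>0$, a covariance $\Sigma>0$ and a horizon $T$ for which the market is resonant.
\item Let $d\ge2$ and $0\le c<1-\frac1d$. There is a resonant market with $\bA$ diagonal and $c\A\le4\bA$.
\item Let $d\ge3$ and $0\le c<1-\frac1{d-1}$. There is a resonant market with both $\A$ and $\bA$ diagonal and $c\A\le4\bA$.
\end{enumerate}
In each of these markets, \eqref{e:MFG} has infinitely many solutions if $E_0=0$, and no solution if $E_0$ lies outside a certain proper subspace of $\R^d$.
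\end{theorem}

\begin{proof}
(i) Relabel the assets so that $D_{22}\ne D_{33}$. Let $(f_i)$ be the canonical basis, let $U=\{x:x_1+x_2+x_3=0\}$, and let $z=\frac13(2f_1-f_2-f_3)$ be the projection of $f_1$ on $U$. The vector $f_2-f_3\in U$ is orthogonal to $z$ but not to $Dz$. So $z$ and $D_U^{-1}z$ are linearly independent, and some $y\in U$ satisfies $(z\cdot y)(D_U^{-1}z\cdot y)<0$. For $B^0=f_1f_1^*$, $G=\rho yy^*$ and $\rho$ large,
\begin{equation}\label{e:neg}
\det(D_U+GB^0_U)=\big(1+\rho(z\cdot y)(D_U^{-1}z\cdot y)\big)\det D_U<0.
\end{equation}
Add small multiples of the identity to $B^0$ and $G$. They become positive definite, $B^0$ stays diagonal, and the left side of \eqref{e:neg} stays negative.

For small $\delta>0$, the matrix $W=I-2\delta G$ on $U$ satisfies $0<W<I$. Let $Z_\delta$ be the symmetric solution of $WZ_\delta+Z_\delta W=2B^0_U$. Then $Z_\delta\to B^0_U>0$ as $\delta\to0$. Put $B=B^0/\delta$ and $Z=Z_\delta/\delta$. For small $\delta$, the pair $(B_U,Z)$ is admissible and $X_+=GZ_\delta$ is close to $GB_U^0$. Fix $\delta$ such that $\det(X_++D_U)<0$.

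Now use the pair $(B,Z\oplus s)$, for which $\widehat X_+=\frac12(I-\widehat W)(Z\oplus s)$. Multiply the last column of $\widehat X_++D$, in the decomposition $U\oplus U^\perp$, by $2/s$. Lemma \ref{l:model}(ii) gives
\[
\frac2s\det(\widehat X_++D)\longrightarrow\det(X_++D_U)<0\qquad(s\to\infty).
\]
Fix $s$ large. By Lemma \ref{l:model}(i), $\det(\widehat X(T)+D)$ is positive for small $T$ and negative for large $T$. It therefore vanishes for some $T$.

(ii) We use widely separated rates, a device familiar from model reduction, where it shows that bounds by sums of Hankel singular values are tight (cf.\ \cite{Gl}). Put $n=d$ and choose $\beta\in(0,1)$ with $c<1-1/(n\beta)$. Let
\[
Z=\diag(\sigma,\sigma^2,\dots,\sigma^n),\qquad b_i=\sqrt{\beta\sigma^i},\qquad B=bb^*.
\]
Then $W_{ij}=2\beta\sigma^{(i+j)/2}/(\sigma^i+\sigma^j)$, so $W\to\beta I$ as $\sigma\to\infty$. Fix $\sigma$ such that the pair is admissible. For $\xi=Z^{-1}b$ we have $\xi\cdot Z\xi=b\cdot\xi=n\beta$. Since $X_++X_+^*=Z-B$,
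\begin{equation}\label{e:extremal}
2\xi\cdot X_+\xi=-\Big(1-\frac1{n\beta}\Big)(b\cdot\xi)^2.
\end{equation}
For large $T$, the vector $h=-(X(T)+\frac c2B)\xi$ thus satisfies $\xi\cdot h>0$.

Whenever $\xi\cdot h>0$, some symmetric positive definite matrix maps $\xi$ to $h$, namely
\begin{equation}\label{e:map}
D'=\frac{hh^*}{\xi\cdot h}+I-\frac{\xi\xi^*}{|\xi|^2}.
\end{equation}
With $D=\frac c2B+D'$ we obtain $(X(T)+D)\xi=0$. An orthogonal change of basis, applied to $B$, $R$ and $D$, makes $D$ diagonal.

(iii) Take $Z,b,\xi$ as in (ii), with $n=d-1$ and $c<c'<1-1/(n\beta)$. In $\R^d$ set $\hat b=(b,1)$ and $\widehat B=\hat b\hat b^*$, and use the pair $(\widehat B,Z\oplus s)$. Define $\zeta\in\R$ by
\[
b\cdot X_+\xi+\frac\zeta2=-\frac{c'}2|\hat b|^2(b\cdot\xi).
\]
Let $\hat\xi=(\xi,\zeta/s)$ and $h=-\widehat X(T)\hat\xi$. Let $T\to\infty$ and then $s\to\infty$. By Lemma \ref{l:model}, $\hat\xi\to(\xi,0)$ and $h\to-(X_+\xi,\zeta/2)$. If $P$ is the orthogonal projection on $\hat b^\perp$, then
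\[
\vartheta:=\frac{\hat b\cdot h}{\hat b\cdot\hat\xi}\longrightarrow\frac{c'}2|\hat b|^2,\qquad
P\hat\xi\cdot Ph\longrightarrow-\xi\cdot X_+\xi-\frac{c'}2(b\cdot\xi)^2.
\]
The last limit is positive by \eqref{e:extremal}. Fix $s$ and $T$ such that $\vartheta>\frac c2|\hat b|^2$ and $P\hat\xi\cdot Ph>0$. Let $D$ act as $\vartheta$ on $\R\hat b$. On $\hat b^\perp$, let it be a positive definite map sending $P\hat\xi$ to $Ph$, as in \eqref{e:map}. Then $D\hat\xi=h$, so the market is resonant, and $D\ge\frac c2\widehat B$. Since $D$ commutes with $\widehat B$, one orthogonal change of basis makes both diagonal.

It remains to prove the last assertion. With one type, the constant $\Psi$ in the proof of Theorem \ref{t:quad} is linear in $E_0$. If $E_0=0$, every element of $\ker(I-\K_1)$ is therefore a fixed point. For any solution of \eqref{e:MFG}, the path $x=\Lambda^{1/2}E$ satisfies \eqref{e:ode} and the terminal condition in \eqref{e:bc}. The paths with these two properties form a space of dimension $d$. In a resonant market the map $x\mapsto x(0)$ is not injective on this space, so its range is a proper subspace of $\R^d$.
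\end{proof}

\begin{remark}\label{r:sign}
Proposition 2.1 of \cite{LM} asserts uniqueness with no restriction on the size of $\A$. Theorem \ref{t:res}(i), with $d=3$ and centered Gaussian inventories, satisfies its hypotheses and contradicts it. In the final energy identity of that proof, the term $\A\bar{\bf E}(T)\cdot\bar{\bf E}(T)$ should carry a minus sign. Theorem 2.3 of \cite{LM}, which assumes that $\A$ is small, remains valid by Proposition \ref{p:mono}. The parameters calibrated there ($A_i=10$, $\alpha_i\le2.5\times10^{-4}$) satisfy \eqref{e:mono}.
\end{remark}

\subsection{Stylized Facts \& Open Cases}
In a resonant market, a crowd with nothing to liquidate can sustain trading, since the price move that it anticipates is exactly the one that it produces. Theorems \ref{t:nores} and \ref{t:res} determine when this is possible in the diagonal model with quadratic costs and identical risk-averse investors, which is the model simulated and calibrated in \cite{LM}: \emph{there is a unique equilibrium for all $\A$, $\Sigma$ and $T$ if and only if $d\le2$ or the ratio $A_iV_i/\eta_i$ is the same for all assets.} The second alternative has a practical meaning. It holds when the terminal penalty is the cost of unwinding the residual portfolio at constant speed over one extra period common to all assets. In this model resonance also requires correlation, because for diagonal $\Sigma$ the assets decouple.

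Three questions are not settled here. For non-quadratic costs, we prove uniqueness only under \eqref{e:mono}. In the diagonal model with one type and $d\ge3$, the least constant $c$ for which $c\A\le4\bA$ excludes resonance is only located between $1-\frac1{d-1}$ and $1-\frac1d$. Finally, we do not know whether a heterogeneous crowd can be resonant in the diagonal model with two assets.

\begin{thebibliography}{99}

\bibitem{AC} R. Almgren and N. Chriss, \emph{Optimal execution of portfolio transactions}, Journal of Risk \textbf{3} (2000), 5--39.

\bibitem{ATHL} R. Almgren, C. Thum, E. Hauptmann and H. Li, \emph{Direct estimation of equity market impact}, Risk \textbf{18} (2005).

\bibitem{AmC} L. Ambrosio and G. Crippa, \emph{Continuity equations and ODE flows with non-smooth velocity}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{144} (2014), 1191--1244.

\bibitem{BL} D. Bertsimas and A. W. Lo, \emph{Optimal control of execution costs}, Journal of Financial Markets \textbf{1} (1998), 1--50.

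\bibitem{CL} P. Cardaliaguet and C.-A. Lehalle, \emph{Mean field game of controls and an application to trade crowding}, Math. Financ. Econ. \textbf{12} (2018), 335--363.

\bibitem{CaLa} R. Carmona and D. Lacker, \emph{A probabilistic weak formulation of mean field games and applications}, arXiv:1307.1152.

\bibitem{CJ1} P. Casgrain and S. Jaimungal, \emph{Mean field games with partial information for algorithmic trading}, arXiv:1803.04094.

\bibitem{CJ2} P. Casgrain and S. Jaimungal, \emph{Mean-field games with differing beliefs for algorithmic trading}, arXiv:1810.06101.

\bibitem{Du} R. J. Duffin, \emph{A minimax theory for overdamped networks}, J. Rational Mech. Anal. \textbf{4} (1955), 221--233.

\bibitem{FGHP} G. Fu, P. Graewe, U. Horst and A. Popier, \emph{A mean field game of optimal portfolio liquidation}, arXiv:1804.04911.

\bibitem{FHH} G. Fu, P. P. Hager and U. Horst, \emph{Mean-field liquidation games with market drop-out}, arXiv:2303.05783.

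\bibitem{Gl} K. Glover, \emph{All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds}, Internat. J. Control \textbf{39} (1984), 1115--1193.

\bibitem{JM} J. Jackson and A. R. M\'esz\'aros, \emph{Unconditional well-posedness of the master equation for monotone mean field games of controls}, arXiv:2601.22845.

\bibitem{Ko1} Z. Kobeissi, \emph{On classical solutions to the mean field game system of controls}, arXiv:1904.11292.

\bibitem{Ko2} Z. Kobeissi, \emph{Mean field games with monotonous interactions through the law of states and controls of the agents}, arXiv:2006.12949.

\bibitem{KL} M. G. Krein and H. Langer, \emph{On some mathematical principles in the linear theory of damped oscillations of continua I, II}, Integral Equations Operator Theory \textbf{1} (1978).

\bibitem{LR} J. Lecl\`ere and M. Rosenbaum, \emph{Mean-field equilibrium of heterogeneous agents under market impact}, arXiv:2609.03115.

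\bibitem{LM} C.-A. Lehalle and C. Mouzouni, \emph{A mean field game of portfolio trading and its consequences on perceived correlations}, arXiv:1902.09606.

\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, Academic Press, 1980.

\bibitem{SZ} A. Schied and T. Zhang, \emph{A state-constrained differential game arising in optimal portfolio liquidation}, arXiv:1312.7360.

\end{thebibliography}
\end{document}
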